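# Queues Cannot Simulate Multi-tape Turing Machines in Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Li and Wang simulate multi-tape Turing machines (TMs) by constant bit-size Transformers, passing through multi-queue machines, and ask whether the slowdown can be made constant. We prove that no simulation through a fixed number of queues can achieve this. An explicit language is decidable in linear time on a multi-tape TM but needs superlinear time on every deterministic or bounded-error multi-queue machine. The bound holds off-line, with idle queues and two-way input heads allowed. Earlier lower bounds for two or more queues covered only on-line simulation.

We also determine the overhead for this language when queues may idle and their number is an arbitrary constant. Every machine loses at least the inverse of some multiply recursive function, and the inverse of any increasing multiply recursive function suffices. The overhead is thus unbounded, yet it can grow more slowly than the inverse Ackermann function. The same bounds hold for the chain-of-thought length of constant bit-size Transformers in which each head attends to one position that never moves backward. The main new idea is to apply Higman's lemma to the routes that data take through the queues.

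## 1 Introduction

Transformers with chain-of-thought (CoT) can simulate Turing machines (Pérez et al., 2021; Merrill and Sabharwal, 2024), even when their bit-size is constant (Li and Wang, 2025a). The constant bit-size constructions use the fact that an attention head with a fixed offset acts as a queue. Li and Wang (2025b) simulate a space-$s$ multi-tape TM by a multi-queue TM with slowdown $O(s^\varepsilon)$, for any fixed $\varepsilon>0$. They then turn each step of the queue machine into one token. They ask whether the slowdown can be reduced to $O(1)$.

All of their slowdown arises in passing from tapes to queues, and the known bounds (Table 1) do not say whether this passage must cost anything. For two or more queues, the lower bounds concern *on-line* simulation, in which each output is due before more input is read. A Transformer works *off-line*: it receives the whole prompt, owes only a final answer, and may reorganize the computation. To our knowledge, it has been open whether a fixed number of queues can simulate multi-tape TMs off-line with constant slowdown.

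**Table 1.** Time for a deterministic queue machine to simulate a multi-tape TM that uses time $t$ and space $s$. The function $f_k$ is multiply recursive, and $f_k^{-1}(t)\to\infty$.

| Source | Queues | Setting | Bound |
|---|---|---|---|
| Hühne (1993) | $k$ | queues may idle | $O(t^{1+1/k})$ |
| Li and Wang (2025b) | $6k$ per tape | synchronous queues | $O(t\,s^{1/k})$ |
| Li, Longpré and Vitányi (1992) | $1$ | off-line, one-way input | $\Omega(t^2)$ |
| Hühne (1993); Petersen (2013) | $k$ | on-line only | $\Omega(t^{1+1/k}/\log^{1/k}t)$ |
| **This work** | any $k$ | off-line, two-way input | $\Omega(t\,f_k^{-1}(t))$ |

### 1.1 Our contribution

We show that constant slowdown is impossible. Section 2.4 defines an explicit language $\mathcal L$ whose words have lengths $n=16^m$. For an increasing function $f$, write $f^{-1}(n)=\min\{C\ge1: f(C)\ge n\}$.

**Theorem 1.** *A deterministic multi-tape TM decides $\mathcal L$ in time $O(n)$. On multi-queue TMs, whose queues may idle, the following hold.*

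*(a) For every $k$ there is an increasing multiply recursive $f_k$ such that deciding $\mathcal L$ with $k$ queues and $k$ two-way input heads takes worst-case time $\Omega(n f_k^{-1}(n))$ on the lengths $n=16^m$. This holds for deterministic and bounded-error machines, even non-uniform ones.*

*(b) For every increasing multiply recursive $f$, some uniform deterministic multi-queue TM with one-way input decides $\mathcal L$ in time $O(nf^{-1}(n))$ and space $O(n)$.*

The multiply recursive functions include Ackermann's function and much faster ones, so the bound in (a) is barely superlinear. Part (b) shows that this growth is the true behavior of $\mathcal L$. We do not claim that $\mathcal L$ is the hardest linear-time language for queues.

Call a Transformer *monotone* if each head attends to a single position and finds its next position by scanning forward (Section 2.2). This covers the fixed offsets of Li and Wang, as well as heads that pause or skip ahead according to the data.

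**Corollary 1.** *Every monotone constant bit-size Transformer deciding $\mathcal L$ needs $\Omega(nf^{-1}(n))$ CoT steps on the lengths $n=16^m$, for some increasing multiply recursive $f$. For every such $f$, some monotone constant bit-size Transformer with unrestricted window decides $\mathcal L$ in $O(nf^{-1}(n))$ CoT steps.*

So the question of Li and Wang has a negative answer for monotone attention. The corollary does not cover general content-based attention.

The theorem also has consequences for queue machines themselves.

**Corollary 2.**

*(a) No deterministic multi-queue TM with one-way input outputs the reversal of every binary input in linear time, although one stack suffices for this.*

*(b) The linear-time languages of deterministic multi-queue TMs with one-way input are not closed under reversal.*

*(c) On multi-queue TMs, nondeterministic linear time strictly contains deterministic linear time.*

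*(d) For every $k$, some machine with more queues decides $\mathcal L$ asymptotically faster, on the lengths $16^m$, than every deterministic machine with $k$ queues and $k$ input heads.*

The proof of Theorem 1 has three steps.

**Step 1: From queues to nearly closed sets.** In any linear-time run we find an input segment and a small set of steps that contains every access to that segment. The number of bits leaving the set is far below the length of the segment (Theorem 2). This is the main new ingredient.

**Step 2: From nearly closed sets to the lower bound.** Such a set yields an asymmetric communication protocol. The language $\mathcal L$ is built to admit no such protocol, for any segment at any scale (Theorem 3).

**Step 3: From long descending sequences to fast machines.** Step 1 relies on the finiteness of certain sequences of words. Conversely, a long sequence of this kind gives a schedule for reordering data with queues (Theorem 4).

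### 1.2 Other related works

**Barely superlinear lower bounds.** Paul, Pippenger, Szemerédi and Trotter (1983) separate deterministic from nondeterministic linear time on multi-tape TMs, using the structure of computation graphs and diagonalization. We also study computation graphs, but the property we find distinguishes queues from tapes. Inverse-Ackermann bounds are known for bounded-depth superconcentrators (Dolev et al., 1983). Our machines have no depth restriction.

**Higman's lemma.** Every infinite sequence of words over a finite alphabet contains a word that is a subsequence of a later one (Higman, 1952). Finite versions have multiply recursive bounds (Schmitz and Schnoebelen, 2011). These bounds govern the verification of lossy channel systems, where the words are queue contents (Chambart and Schnoebelen, 2008). Our queues are reliable, and our words list the queues that data pass through. A related link between monotone maps and fast growth appears for fusible numbers (Erickson, Nivasch and Xu, 2021).

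**Reasoning length.** Bavandpour et al. (2025) prove linear CoT lower bounds for general unique hard attention. Zhou and Lu (2026) shorten the queue-based simulation using looped Transformers. They reach $O(t)$ tokens with a number of loops that grows with $s$, which is outside our model.

## 2 Preliminaries

We write $[k]=\{1,\dots,k\}$, and $[\sigma,\tau)$ denotes an interval of integers. For words, $w\sqsubseteq w'$ means that $w$ is a subsequence of $w'$. Vectors in $\mathbb N^d$ are ordered lexicographically, and $|\alpha|$ is the sum of the entries of $\alpha$.

### 2.1 Multi-queue Turing machines

A *$k$-queue TM* has a finite control, $k$ initially empty first-in-first-out queues, and a read-only input tape with at most $k$ two-way heads. In one step it pops at most one symbol from each queue; an attempted pop also reveals whether the queue is empty. It then appends at most one symbol to each queue and moves each head by at most one cell.

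The input is *one-way* if there is a single head and it never moves left. The machine is *non-uniform* if its transitions may depend on $n$ and on the step number. Up to $O(n)$ steps for loading the input, this includes the synchronous machines of Li and Wang (2025b), with any prescribed queue lengths.

We prove the lower bound in a stronger model. A *$k$-queue program* is a deterministic non-uniform machine for one input length $n$, whose queues hold bits and whose control state has $\sqrt n$ bits. It runs for exactly $N$ steps, numbered from $0$, and its final state determines its output. A $k$-queue TM becomes such a program with constant slowdown, by coding symbols in binary.

In a run, $(s,t)$ is a *$q$-edge* if the bit appended to queue $q$ at step $s$ is popped at step $t$. Then $s<t$, and each step has at most $k$ incoming and $k$ outgoing edges. Any two $q$-edges $(s,t)$ and $(s',t')$ satisfy
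$$s<s'\iff t<t'. \tag{1}$$
An edge *leaves* a set $U$ of steps if $s\in U$ and $t\notin U$. It *enters* $U$ if $s\notin U$ and $t\in U$.

### 2.2 Monotone Transformers

A *monotone constant bit-size Transformer* has a finite vocabulary, $L$ layers, and $H$ heads per layer. Its hidden states $h_i^\ell$ range over a fixed finite set, and $h_i^0$ encodes token $i$.

Each head of layer $\ell$ has a pointer $p$, with $p(1)=1$. For $i>1$, $p(i)$ is the first $j\in[p(i-1),i)$ that passes a test, or $i$ if none does. The test is any function of $n,i,j,p(i-1),h_i^\ell,h_j^\ell$. This follows the hard monotonic attention of Raffel et al. (2017).

The state $h_i^{\ell+1}$ is any function of $n$, $i$, $h_i^\ell$, the pointers of layer $\ell$, and the states $h^\ell_{p(i)}$ at those pointers. After the prompt, $h_i^L$ determines the next token. The construction of Li and Wang (2025b) is the case $p(i)=\max(1,i-\Delta)$, with one offset $\Delta=\Delta(n)$ per head.

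### 2.3 Multiply recursive functions

The *multiply recursive* functions are obtained from the primitive recursive ones by composition and by nested recursion along the lexicographic order of $\mathbb N^d$, for any $d$ (Péter, 1967).

For nonzero $\alpha\in\mathbb N^d$, define $\alpha[x]$ as follows: lower the last nonzero entry by one, and set the next entry, if there is one, to $x+1$. Comparing at the first differing entry gives
$$\beta<\alpha\ \text{ and }\ |\beta|\le x\quad\Longrightarrow\quad\beta\le\alpha[x]<\alpha. \tag{2}$$

Let $\Phi_0(x)=x+1$. If the last entry of $\alpha$ is nonzero, $\Phi_\alpha(x)$ is the result of applying $\Phi_{\alpha[x]}$ to $x$ a total of $x+1$ times. For other nonzero $\alpha$, let $\Phi_\alpha(x)=\Phi_{\alpha[x]}(x)$. These are the usual fast-growing functions, with $(1,0,\dots,0)\in\mathbb N^d$ representing $\omega^{d-1}$. We use one published result.

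**Fact 1** (Löb and Wainer, 1970; see Schmitz, 2016, §2.2). *Every multiply recursive function is eventually bounded by $\Phi_{\omega^{d-1}}$ for some $d\ge2$.*

### 2.4 The language

An input consists of $n=16^m$ letters $(x_z,a_z,b_z)\in\mathbb F_2^3$, where $m\ge1$ and $0\le z<n$. Writing each letter as three bits changes only constant factors.

For each *scale* $c\in[m]$, cut the input into $2^c$ equal intervals, the *$c$-segments*. The *$c$-track* consists of the positions $z\equiv2^{c-1}\pmod{2^c}$. Different tracks are disjoint.

In each $c$-segment, the $a$-bits on the $c$-track form a vector of length $n/4^c$. Let $\mathbf a^c$ be the sum of these $2^c$ vectors over $\mathbb F_2$, indexed from $0$, and define $\mathbf b^c$ likewise. The *table* $T_c$ is the string of the $n/4^c$ pairs $(\mathbf a^c[j],\mathbf b^c[j])$. Over $\mathbb F_2$, put
$$A(z)=\sum_{c=1}^m\mathbf a^c\big[\lfloor z/4^c\rfloor\big],\qquad B(z)=\sum_{c=1}^m\mathbf b^c\big[z\bmod (n/4^c)\big],\qquad F=\sum_{z=0}^{n-1}x_zA(z)B(z).$$
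The language $\mathcal L$ consists of the inputs with $F=1$.

The following two procedures run in linear time with a constant number of queues and one-way input.

**Down** maps the input to $\mathbf x\#T_1\#\cdots\#T_m$. It checks the length and finds $m$ by repeated halving. At scale $c$ it holds the letters at positions divisible by $2^{c-1}$ and deals them alternately into two queues. One queue is kept for the next scale, and the other holds the $c$-track. Replacing the track $c$ times by the sum of its two halves gives $T_c$. The middle of a string is found by writing one mark for every two letters. Scale $c$ costs $O(n/2^c)$ steps.

**Up** computes $F$ from $T_m\#\cdots\#T_1\#\mathbf x$. It keeps a pair of vectors, initially $(\mathbf a^m,\mathbf b^m)$. To *expand* the pair, it repeats each entry of the first vector four times and concatenates four copies of the second. It alternately expands and adds the next table. One last expansion gives $(A,B)$, and a pass over $\mathbf x$ gives $F$. It rejects as soon as lengths fail to match, so it takes linear time on every string.

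**Fact 2.** *Up also returns $F$ on the reversal of the output of Down.*

Indeed, reversing every table replaces $A(z),B(z)$ by $A(n-1-z),B(n-1-z)$, which matches the reversal of $\mathbf x$.

Two stacks simulate a queue in amortized constant time, and one stack reverses a string. Hence a multi-tape TM decides $\mathcal L$ in time $O(n)$.

## 3 Step I: Nearly closed sets in linear-time runs

Consider a run of a $k$-queue program with $N=Cn$ steps, where $C\ge1$ is an integer. Put $\delta_c=n/2^c$, and cut $[0,N)$ into *$c$-periods* of $\delta_c$ steps. A $c$-period is *near* a $c$-segment $I$ if, at its start, some input head lies in $I$ or in an adjacent $c$-segment. Only periods near $I$ can read $I$, and each period is near at most $3k$ segments.

**Theorem 2.** *For every $k$ there is a multiply recursive $R$ with the following property. Let $X=192k^2C^2$ and $m\ge R(X)$. For every run as above there are a scale $c\in[X,R(X))$, a $c$-segment $I$, and a set $U$ of steps such that:*

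1. *$U$ contains every $c$-period near $I$;*
2. *$|U|\le n/(32k)$;*
3. *at most $kn/8^c$ edges leave $U$;*
4. *$U$ is a union of at most $C\,2^c(k+1)^{8^c}$ intervals.*

The idea is to describe a route through the queues by a word over $[k]$. Data that start later and follow a supersequence of a route must arrive later. If many successive periods all reach one step, their routes therefore form a sequence that Higman's lemma forces to stop. Averaging turns this into a bound on how many steps a typical period can reach.

Call a set $S$ of positive integers *bad* if there are words $w_c\in[k]^*$ for $c\in S$, with $|w_c|\le8^c$, such that $w_c\not\sqsubseteq w_{c'}$ whenever $c<c'$. We need a weighted form of Higman's lemma.

**Lemma 1.** *For every $k$ there is a multiply recursive $R$ such that, for each $X\ge1$, some probability distribution on $[X,R(X))$ gives every bad set weight at most $1/X$.*

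*Proof.* A *type* is a vector $\beta=(\beta_k,\dots,\beta_1)\in\mathbb N^k$. A tuple of type $\beta$ has $\beta_j$ words over $[j]$ for each $j$, and tuples are compared by $\sqsubseteq$ in every coordinate. Call $S$ *$\beta$-bad* if each $c\in S$ has such a tuple, with words of length at most $8^c$, and no tuple embeds in a later one. The bad sets are the $(1,0,\dots,0)$-bad sets. Subsets of $\beta$-bad sets are $\beta$-bad, and a $0$-bad set has at most one element.

**Splitting.** Let $S$ be $\beta$-bad with minimum $c_0$. We claim that $S\setminus\{c_0\}$ is a union of at most $|\beta|8^{c_0}$ sets, each $\beta'$-bad for some $\beta'<\beta$ with $|\beta'|\le|\beta|+8^{c_0}$.

For each other $c\in S$, choose a coordinate $e$ in which the word $v_1\cdots v_r$ of $c_0$ is not a subsequence of the word $y$ of $c$. Greedy matching gives
$$y=y_0v_1y_1\cdots v_iy_i,\qquad i<r,$$
where $y_l$ avoids the letter $v_{l+1}$. Group the elements $c$ by the pair $(e,i)$.

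Within a group, replace $y$ by the $i+1$ words $y_0,\dots,y_i$. If $y$ was over $[j]$, rename the alphabet of each new word as $[j-1]$. When $j=1$ the new words are empty and are dropped. The type decreases, and its sum grows by at most $8^{c_0}$. An embedding between two new tuples would give one between the old tuples. This proves the claim.

**Weights.** By induction on $\alpha\in\mathbb N^k$, we construct for every $X\ge1$ a distribution $\lambda_{\alpha,X}$ on an interval $[X,R_\alpha(X))$. It will give weight at most $1/X$ to every $\beta$-bad set with $\beta\le\alpha$ and $|\beta|\le X$.

For $\alpha=0$, take the uniform distribution on $[X,3X)$. For $\alpha>0$, put $X_0=X$ and
$$Y_i=2X_i^2\,8^{X_i},\qquad X_{i+1}=R_{\alpha[Y_i]}(Y_i),\qquad\lambda_i=\lambda_{\alpha[Y_i],Y_i}\qquad(0\le i<2X).$$
Thus $\lambda_i$ is supported in $[X_i,X_{i+1})$. Let $\lambda_{\alpha,X}$ be the average of the $\lambda_i$, and let $R_\alpha(X)=X_{2X}$.

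Let $S$ be $\beta$-bad, with $\beta\le\alpha$ and $|\beta|\le X$. We may assume that $S$ is a nonempty subset of $[X,X_{2X})$, with minimum $c_0\in[X_i,X_{i+1})$. Then $\lambda_j(S)=0$ for $j<i$, and $\lambda_i(S)\le1$.

For $j>i$ we have $c_0<X_j$. So $S\setminus\{c_0\}$ splits into at most $X8^{X_j}$ sets, of types $\beta'<\alpha$ with $|\beta'|\le X+8^{X_j}\le Y_j$. By (2) and induction,
$$\lambda_j(S)\le X8^{X_j}/Y_j\le1/(2X).$$
Averaging over the $2X$ distributions gives $\lambda_{\alpha,X}(S)\le1/(2X)+1/(2X)$.

**Growth.** We have $R_\alpha(X)=\rho(\alpha,2X,X)$, where $\rho(0,i,X)=X+i$ and, for $\alpha>0$,
$$\rho(\alpha,0,X)=X,\qquad\rho(\alpha,i+1,X)=\rho(\alpha[Y],2Y,Y),\qquad Y=2\rho(\alpha,i,X)^2\,8^{\rho(\alpha,i,X)}.$$
This is a nested recursion on $(\alpha,i)\in\mathbb N^{k+1}$. Hence $R=R_{(1,0,\dots,0)}$ is multiply recursive. ∎

*Proof of Theorem 2.* Take $R$ and the distribution $\lambda$ from Lemma 1. For $q\in[k]$ and $0\le\tau\le N$, let
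$$g_q(\tau)=\max\big(\{\tau\}\cup\{t+1:(s,t)\text{ is a $q$-edge with }s<\tau\}\big).$$
This map is nondecreasing, and $\tau\le g_q(\tau)\le N$. For $w=q_1\cdots q_r$, let $g_w=g_{q_r}\circ\cdots\circ g_{q_1}$. For $J=[\sigma,\tau)$, write $J^w=[g_w(\sigma),g_w(\tau))$.

**Claim 1.** *(a) A $q$-edge that starts in $J^w$ ends in $J^{wq}$. (b) If $J$ lies entirely before $K$ and $w\sqsubseteq w'$, then $J^w\cap K^{w'}=\emptyset$.*

For (a), let $J^w=[\sigma,\tau)$ and let $(s,t)$ be the edge. Since $s<\tau$, we have $t<g_q(\tau)$. Also $t\ge\sigma$, and by (1) every $q$-edge starting before $\sigma$ ends before $t$. So $t\ge g_q(\sigma)$.

For (b), inserting a letter into $w$ cannot decrease $g_w$, because the maps are nondecreasing and never move a point backward. If $J$ has right end $\tau$ and $K$ has left end $\sigma'\ge\tau$, then $g_w(\tau)\le g_{w'}(\sigma')$. This proves the claim.

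Let $V_j(J)=\bigcup_{|w|\le j}J^w$. For a $c$-period $J$, put $V(J)=V_{8^c}(J)$.

**Choosing the scale.** For $p\in[0,N+n)$ define
$$J_c(p)=\big[(\lfloor p/\delta_c\rfloor-2)\delta_c,\ (\lfloor p/\delta_c\rfloor-1)\delta_c\big).$$
Every $c$-period equals $J_c(p)$ for exactly $\delta_c$ values of $p$. Since $\lfloor2p/\delta_c\rfloor\ge2\lfloor p/\delta_c\rfloor$, the interval $J_c(p)$ lies entirely before $J_{c+1}(p)$.

For a step $t$, let $S(p,t)$ consist of those $c\in[X,R(X))$ for which $J_c(p)\subseteq[0,N)$ and $t\in V(J_c(p))$. Each such $c$ has a word $w_c$ of length at most $8^c$ with $t\in J_c(p)^{w_c}$. By Claim 1(b), these words show that $S(p,t)$ is bad. Therefore
$$\sum_c\lambda(c)\,\delta_c\sum_{c\text{-periods }J}|V(J)|=\sum_{p,t}\lambda(S(p,t))\le\frac{(N+n)N}{X}\le\frac{2C^2n^2}{X}.$$
So some $c\in[X,R(X))$ satisfies $\sum_J|V(J)|\le2^c\cdot2C^2n/X$. Fix this $c$.

**Choosing the segment.** There are $2^c$ segments, and each period is near at most $3k$ of them. Hence some $c$-segment $I$ has
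$$\sum_{J\text{ near }I}|V(J)|\le\frac{6kC^2n}{X}=\frac n{32k}.$$

**Choosing the set.** For $0\le j\le8^c$, let $U_j=\bigcup_{J\text{ near }I}V_j(J)$. These sets are nested and satisfy properties 1 and 2. They satisfy property 4 because there are $C2^c$ periods and at most $(k+1)^{8^c}$ words of length at most $8^c$.

For some $j<8^c$ we have $|U_{j+1}\setminus U_j|\le n/8^c$. By Claim 1(a), every edge leaving $U_j$ ends in this difference. Each step has at most $k$ incoming edges, so $U=U_j$ also has property 3. ∎

**Remark 1.** The splitting step is the standard residual decomposition for Higman's lemma; see Schmitz and Schnoebelen (2011, Proposition 3.6). Without its growth bound, Lemma 1 follows from Higman's lemma and the lemma of Pták (1963). Our weights follow the repeated-averages method of Argyros, Mercourakis and Tsarpalias (1998).

## 4 Step II: From nearly closed sets to the lower bound

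We now prove an average-case form of Theorem 1(a).

**Theorem 3.** *For every $k$ there is an increasing multiply recursive $f_k$ with the following property. If $n=16^m\ge f_k(C)$, then the output $P$ of any $k$-queue program with $Cn$ steps satisfies, on a uniformly random input,*
$$\big|\mathbb E(-1)^{P+F}\big|\le2^{-n^{3/4}}.$$

This implies Theorem 1(a). Given a bounded-error machine with running time $t(n)$, fix its coins so that it is correct on at least $2/3$ of the inputs. We get a program with $C=O(1+t(n)/n)$ and correlation at least $1/3$. Hence $f_k(C)>n$, and $C\ge f_k^{-1}(n)$.

To prove Theorem 3, we let Bob simulate the steps in $U$ and Alice the others. Alice sends a small constant fraction of $n$ bits. Bob sends so few bits that we can enumerate all his messages. We first show that a message from Alice is useless on its own.

Fix a scale $c$ and a $c$-segment $I$. Let $\mathbf u$ consist of the $a$-bits and $b$-bits on the $c$-track in $I$. Let $\mathbf y$ consist of all other $a$-bits and $b$-bits.

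**Lemma 2.** *Fix $\mathbf y$. If $h(\mathbf x)$ takes at most $2^{n/4}$ values and $\psi$ takes values in $[-1,1]$, then*
$$\Big|\mathbb E_{\mathbf x,\mathbf u}\big[\psi(\mathbf u,h(\mathbf x))(-1)^F\big]\Big|\le2^{-n/(8\cdot4^c)}.$$

*Proof.* Put $M=4^c$; then $M^2$ divides $n$. Write $z$ in mixed radix as $(z_1,z_2,z_3)$, most significant digit first, with $0\le z_1,z_3<M$ and $0\le z_2<n/M^2$. Only the table $T_c$ depends on $\mathbf u=(\mathbf u',\mathbf u'')$. So, for constants $\xi_z,\eta_z$,
$$A(z)=\mathbf u'[z_1,z_2]+\xi_z,\qquad B(z)=\mathbf u''[z_2,z_3]+\eta_z.$$
Let $\mathbf v(\mathbf u)=(A(z)B(z))_z$, so that $F=\langle\mathbf x,\mathbf v(\mathbf u)\rangle$.

Call the expectation in the lemma $\Gamma$. For each value $e$ of $h$, put $G_e(\mathbf x)=\mathbb E_{\mathbf u}[\psi(\mathbf u,e)(-1)^F]$. Jensen's inequality gives
$$\Gamma^{2M}\le\mathbb E_{\mathbf x}G_{h(\mathbf x)}(\mathbf x)^{2M}\le\sum_e\mathbb E_{\mathbf x}G_e(\mathbf x)^{2M}.$$
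Expand the power using independent copies $\mathbf u_1,\dots,\mathbf u_{2M}$, and average over $\mathbf x$. Since $|\psi|\le1$,
$$\mathbb E_{\mathbf x}G_e(\mathbf x)^{2M}\le\Pr\Big[\sum_{i=1}^{2M}\mathbf v(\mathbf u_i)=0\Big]=\mathbb E_{\mathbf x}\big(\mathbb E_{\mathbf u}(-1)^F\big)^{2M}. \tag{3}$$

View $\mathbf x$ as $n/M^2$ independent uniform $M\times M$ matrices $\mathbf Z_{z_2}$. For fixed $\mathbf x$, the function $F$ is an affine function of $\mathbf u$ plus a bilinear form in $(\mathbf u',\mathbf u'')$ of rank $r=\sum_{z_2}\operatorname{rank}\mathbf Z_{z_2}$. The average of $(-1)^F$ over $\mathbf u'$ vanishes unless $\mathbf u''$ solves a linear system of rank $r$. Thus $|\mathbb E_{\mathbf u}(-1)^F|\le2^{-r}$.

At most $2^{2Mj}$ matrices have rank $j$, so
$$\mathbb E\,2^{-2M\operatorname{rank}\mathbf Z}\le(M+1)2^{-M^2}\le2^{-M^2/2}.$$
By independence, (3) is at most $2^{-n/2}$. Hence $\Gamma^{2M}\le2^{n/4-n/2}$, as required. ∎

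*Proof of Theorem 3.* Take $X$ and $R=R(X)$ from Theorem 2, and put $D=C2^R(k+1)^{8^R}$. Choose an increasing multiply recursive $f_k$ with $f_k(C)\ge(64D8^R)^4$. Then
$$2^m=n^{1/4}\ge64D\,8^R, \tag{4}$$
and in particular $m\ge R$.

**Traces.** Cut time into $Cn^{1/4}$ *blocks* of $n^{3/4}$ steps. A *snapshot* records the state, the head positions, and the number of bits so far appended to and popped from each queue. By (4) it has at most $\sqrt n+15km\le2\sqrt n$ bits. The *trace* of a run lists its snapshots at the block boundaries. The trace determines the output, and there are at most $2^{2Cn^{3/4}}$ traces.

Fix a trace $\pi$ that occurs, and apply Theorem 2 to one run with that trace. We obtain $c$, $I$ and $U$. Enlarge $U$ to the union of the blocks it meets. By (4) this adds at most $2Dn^{3/4}\le n/8^c$ steps. Since $2^c\ge64k$, we now have $|U|\le n/(16k)$, and at most $2kn/8^c$ edges leave $U$.

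The same $U$ serves every run with trace $\pi$. Name an edge $(q,j)$ if it carries the $j$-th bit appended to queue $q$, which is also the $j$-th bit popped from it. The trace determines the blocks in which each named edge starts and ends. So it determines which named edges enter or leave $U$. It also determines the periods near $I$, because every $c$-period starts at a block boundary. Hence no run with trace $\pi$ reads $I$ outside $U$.

**Claim 2.** *Fix $\mathbf y$ and an assignment $\gamma$ of bits to the edges leaving $U$. The event that the run has trace $\pi$ and these edges carry $\gamma$ has an indicator of the form $\psi(\mathbf u,h(\mathbf x))$, where $h$ takes at most $2^{n/4}$ values.*

To prove the claim, give $\mathbf x$ to Alice and $\mathbf u$ to Bob. Both know $\pi,\mathbf y,\gamma$. A player starts each block from the snapshot prescribed by $\pi$. The block *fails* if it does not end in the next prescribed snapshot, and it is abandoned as soon as it pops or appends too many bits.

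Alice simulates the blocks outside $U$ in order, using $\gamma$ for the bits that come from $U$. If a block fails or a head enters $I$, she sends "fail". Otherwise she sends two things:

- the bits on the edges entering $U$;
- for each block in $U$ and each head, the $x$-bits at distance less than $n^{3/4}$ from that head's starting position.

Call her message $h(\mathbf x)$. Apart from "fail", it has a fixed length of at most $k|U|+2k|U|\le3n/16$ bits. So it takes at most $2^{n/4}$ values.

Bob can now simulate the blocks in $U$ in order. He sets $\psi=1$ if Alice did not fail, none of his blocks fails, and the bits he puts on the leaving edges equal $\gamma$. Otherwise he sets $\psi=0$.

If the event holds, both players follow the true run, so $\psi=1$. Conversely, suppose $\psi=1$, and use induction on the blocks. If the earlier blocks agree with the true run, the next block starts from the true snapshot. It also pops the true bits: Bob has received the bits that Alice produced, and the bits that Alice takes from $\gamma$ have been checked by Bob. So this block agrees with the true run too. The event therefore holds, proving the claim.

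**Summing.** Apply Lemma 2, sum over $\gamma$, and average over $\mathbf y$. Using $2^c\ge64k$, then $c<R$ and (4), we get
$$\big|\mathbb E[\mathbf 1_{\text{trace}=\pi}(-1)^F]\big|\le2^{2kn/8^c-n/(8\cdot4^c)}\le2^{-3n/(32\cdot4^c)}\le2^{-6Cn^{3/4}}.$$
The output is constant on each trace. Summing over traces gives $|\mathbb E(-1)^{P+F}|\le2^{-4Cn^{3/4}}\le 2^{-n^{3/4}}$. ∎

**Remark 2.** The protocol is asymmetric in the sense of Miltersen et al. (1998). Chattopadhyay et al. (2018) study vector-matrix-vector products in that setting. The moment argument in Lemma 2 is familiar from two-source extractors (Raz, 2005). The particular feature of $F$ is that it contains such a product at every scale and in every segment, while remaining computable in linear time.

## 5 Step III: Reordering the tables with queues

Down produces the tables from largest to smallest, and Up needs them from smallest to largest. Theorem 1(b) therefore follows from the next result.

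**Theorem 4.** *For every increasing multiply recursive $f$, some uniform deterministic multi-queue TM, whose queues may idle, transforms $T_1\#\cdots\#T_m\#$ into $T_m\#\cdots\#T_1\#$ in time $O(nf^{-1}(n))$ and space $O(n)$.*

We give each table its own route, arranged so that later tables arrive earlier. Small tables can afford long routes. The routes encode the successive stages in the evaluation of a fast-growing function.

*Proof.* By Fact 1, choose $d\ge2$ such that $\Phi_{\omega^{d-1}}(C)\ge f(C^2)+C$ for all large $C$. We use routing queues $0,\dots,d$, a source queue, a target queue, and a constant number of auxiliary queues.

**An order on routes.** Define a linear order $\prec$ on words over $\{0,\dots,j\}$ by induction on $j$. For $j=0$, compare lengths. For $j>0$, split each word at its occurrences of the letter $j$. Compare the numbers of pieces first. If they agree, compare the lists of pieces lexicographically, using the order for $j-1$. For all words $u,u'$ and letters $q$,
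$$u\prec uq,\qquad\text{and}\qquad u\prec u'\implies uq\prec u'q. \tag{5}$$
Indeed, appending $j$ adds an empty last piece. Appending a smaller letter changes only the last piece, and induction applies to that piece.

**From routes to a schedule.** Suppose $w_1\succ w_2\succ\cdots\succ w_m$. Create an event $(c,u)$ for each prefix $u$ of $w_c$, including the empty word and $w_c$ itself. This event takes $T_c\#$ from the queue named by the last letter of $u$, or from the source if $u$ is empty. It moves the table to the queue named by the next letter of $w_c$, or to the target if $u=w_c$.

Execute the events in increasing order of $u$, breaking ties by increasing $c$. The source is then emptied in the order $T_1,\dots,T_m$. A table that enters queue $q$ at event $(c,u)$ leaves it at event $(c,uq)$. By (5), each departure follows its arrival, and departures occur in the same order as arrivals. So the required table is always at the front. The target is filled in increasing order of $w_c$, that is, as $T_m,\dots,T_1$. The moves cost
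$$O\Big(\sum_{c=1}^m(|w_c|+1)\,n/4^c\Big). \tag{6}$$

**Coding multisets as routes.** Order the finite multisets of vectors in $\mathbb N^j$ by comparing multiplicities at the largest vector where they differ. For $j=0$, code a multiset $Q$ by $0^{|Q|}$.

For $j>0$, let $r$ be the largest first entry in $Q$, with $r=0$ if $Q$ is empty. Let $Q_i$ consist of the vectors with first entry $i$, with that entry removed. The code of $Q$ lists the codes of $Q_r,\dots,Q_0$, separated by the letter $j$.

A larger $r$ gives both a larger multiset and a larger code. For equal $r$, both orders compare $Q_r,\dots,Q_0$ lexicographically. By induction the coding preserves order, and the code of $Q$ has length at most $\sum_{\alpha\in Q}(1+|\alpha|)$.

**A long descent.** Start with $Q=\{(1,0,\dots,0)\}$ in $\mathbb N^d$ and $x=C$. In each round, remove one smallest element $\alpha$ from $Q$ and proceed as follows:

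- If $\alpha=0$, increase $x$ by one.
- If the last entry of $\alpha$ is nonzero, insert $x+1$ copies of $\alpha[x]$.
- Otherwise, insert one copy of $\alpha[x]$.

Each round decreases $Q$. Throughout, applying the functions $\Phi_\alpha$ for $\alpha\in Q$ to $x$, smallest $\alpha$ first, gives $\Phi_{\omega^{d-1}}(C)$. Since $x$ grows by at most one per round, emptying $Q$ takes at least $\Phi_{\omega^{d-1}}(C)-C$ rounds.

After $j$ rounds we have $x\le C+j$. Both $|Q|$ and every $|\alpha|$ with $\alpha\in Q$ are then at most $1+j(C+j)$. If the process lasts at least $m$ rounds, let $w_c$ be the code of $Q$ after $c-1$ rounds. These words descend, and $|w_c|=O(C^2c^4)$. So (6) is $O(C^2n)$.

**The machine.** The machine tries $C=1,2,\dots$, running at most $m$ rounds each time, until the process lasts $m$ rounds. Induction gives $\Phi_\alpha(C)>2C$ for all $\alpha>0$, so the search stops with $C\le m$. Computing the words and sorting the events thus takes time and space polynomial in $m=O(\log n)$, even on a single queue. The machine stores the schedule as a list of pairs of queue names and then executes it.

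By the choice of $d$, every sufficiently large $C$ with $C^2\ge f^{-1}(n)$ gives at least $n\ge m$ rounds. So the value found satisfies $C^2=O(f^{-1}(n))$, and the total time is $O(nf^{-1}(n))$. Tables are moved and never copied, so the space is $O(n)$. ∎

**Remark 3.** The order $\prec$ is a word version of the recursive path order (Dershowitz, 1982), and the descent is the usual Hardy computation of a fast-growing function. The new point is that (5) is what is needed to make a schedule first-in-first-out.

## 6 Conclusion and Future Directions

No fixed number of queues simulates multi-tape TMs with constant slowdown, even off-line. The same holds for constant bit-size Transformers with monotone attention. For the separating language, the achievable overheads are described by inverses of multiply recursive functions.

Three questions remain. (i) What is the worst-case off-line slowdown? The gap between our lower bound and the $s^\varepsilon$ upper bound is large, and Theorem 1(b) shows that a substantially better lower bound for arbitrarily many queues needs a different language. (ii) Do palindromes need superlinear time on multi-queue TMs with one-way input? Corollary 2(a) concerns only producing the reversal. (iii) Which level of the fast-growing hierarchy corresponds to exactly $k$ queues? Our two bounds match when $k$ ranges over all constants, but we have not matched them for each $k$.

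## A Proof of Corollary 1

**Lower bound.** Suppose the Transformer uses at most $T$ CoT steps on length $n$. We may assume $T\le n^2$, since otherwise the bound already holds. We build a program with one queue per head. Its state holds the current position, the current hidden states, the pointers, and the hidden state at each pointer. This takes $O(\log n)$ bits.

At position $i$, the program processes the layers in order. It appends $h_i^\ell$ to the queue of each head of layer $\ell$. Each head then runs its test, popping one hidden state whenever its pointer advances. The program can now compute $h_i^{\ell+1}$. Every pointer advances at most $n+T$ times in total, so the program takes $O(n+T)$ steps. Theorem 3 with $k=HL$ gives $T=\Omega(nf_k^{-1}(n))$.

**Upper bound.** Take the machine of Theorem 1(b), and regard its one-way input as an extra queue. Use one layer with one head per queue. Each generated token records one machine step: the new state, the queues popped, and the symbols appended. A prompt token records the start state and appends its letter to the input queue.

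The head for queue $q$ accepts position $j$ if token $j$ appended a symbol to $q$, except when $j=p(i-1)$ and token $i$ records a pop from $q$. By induction, $p(i)$ is the position of the oldest symbol still in $q$, or $i$ if $q$ is empty. In the latter case token $i$ carries no symbol for $q$, so emptiness is visible. A fixed finite function then computes the next token, giving one CoT step per machine step. ∎

## B Proof of Corollary 2

(a) A linear-time reverser for binary strings also reverses strings over any fixed alphabet, using fixed-length codes. Its one-way input can be supplied from a queue, and its output collected in another. By Fact 2, running Down, the reverser and Up would decide $\mathcal L$ in linear time, contradicting Theorem 1(a).

(b) Let $\mathcal K$ be the set of strings on which Up returns $1$. It is decided in linear time with one-way input. If the same were true of its reversal, running that decider on the output of Down would decide $\mathcal L$ in linear time, again by Fact 2.

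(c) A nondeterministic machine runs Down, guesses $A,B\in\mathbb F_2^n$, and computes $\sum_zx_zA(z)B(z)$. It verifies the guess by running Up backward. For $c=1,\dots,m$, it checks that its current pair is an expansion, undoes the expansion, and adds $T_c$. At the end it checks that both vectors are zero. Exactly the correct guess passes. The tables are used in the order in which Down produces them, so the time is $O(n)$. Thus $\mathcal L$ is in nondeterministic linear time, and by Theorem 1(a) it is not in deterministic linear time.

(d) Apply Theorem 1(b) to $f(C)=f_k(C^2)$. The resulting time is $O\big(n\sqrt{f_k^{-1}(n)}\big)$, which is asymptotically below the bound of Theorem 1(a). ∎
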